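\documentclass{article}
\usepackage{times}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\alg}{\textsc{bose}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Regret Bound for\\ Semiparametric Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits \emph{semiparametric contextual bandits}, in which an
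adaptive adversary shifts the linear rewards of all actions by a common unknown
amount. Krishnamurthy, Wu, and Syrgkanis showed that their algorithm \alg{} has
regret $O(d\sqrt{T}\log(T/\delta))$ with probability $1-\delta$. We give a short,
self-contained proof of this theorem, for the same algorithm with the same
parameters and any number of actions. The only tail bound in the proof is one
application of Markov's inequality. Technically, we control the estimation error
by a single scalar product martingale, and we observe that \alg{} always plays a
surviving action that is farthest from the mean feature vector, which makes the
rest of the analysis deterministic.
\end{abstract}

\section{Introduction}

In recommendation and in mobile health, much of an observed reward has nothing to
do with the decision that was taken. A user may be busy on one day and receptive
on the next, whatever is shown to them. Semiparametric contextual
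bandits~\citep{greenewald,kws} model this by adding an arbitrary bounded baseline
to a reward that is linear in the features of the action. \citet{kws} proved that
the baseline is essentially free: their algorithm \alg{} has
$\tilde{O}(d\sqrt{T})$ regret over $T$ rounds in dimension $d$, the optimal rate
for linear bandits with no baseline at all.

The algorithm is simple, but its analysis is long. The estimator regresses the
rewards on \emph{centered} features, so concentration has to come from the
randomness of the features, and these also appear in the matrix that normalizes
the error. With two actions the centered features are symmetric, and a Gaussian
mixture argument handles this dependence. With more actions symmetry fails. The
original proof then works with both the empirical and the conditional covariance,
and has to pass from one to the other twice, once for the estimator and once for
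the regret. This suggests the following question:
\begin{quote}
\emph{Can \alg{} be analyzed without ever comparing the two covariances?}
\end{quote}

We show that it can, by two observations. First, we never need concentration in
all directions. In each round, the squared estimation error changes by a scalar
martingale increment, minus a quadratic term that pays for that increment, plus a
term with a logarithmic sum. The regularizer of \alg{} keeps the increments
bounded, so the inequality $\log(1+x)\ge x-x^2$ applies and no symmetry is
needed. Second, the exploration constraint of \alg{} says that certain squared
distances are all at most their own average. They must then \emph{equal} the
average wherever the sampling distribution has mass. Hence the realized amount of
exploration is exactly the expected amount, and there is no deviation to bound.

Section~\ref{sec:algorithm} states the algorithm and the theorem and compares the
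proof with earlier ones. Section~\ref{sec:proof} contains the entire proof.

\section{Preliminaries}
\label{sec:prelim}

We use the model of \citet{kws}. There is a finite action set $\Acal$ and an
unknown vector $\theta\in\RR^d$. In round $t\in[T]$ the learner sees a context
$x_t=\{z_{t,a}\}_{a\in\Acal}$ of vectors in $\RR^d$, draws an action $a_t$ from a
distribution $\pi_t$ of its choice, and observes
\[
r_t \triangleq \langle\theta,z_{t,a_t}\rangle+f_t(x_t)+\xi_t ,
\]
where $f_t(x_t)$ is the confounder and $\xi_t$ is noise. With $a_t^\star$ a
maximizer of $\langle\theta,z_{t,a}\rangle$ over $a\in\Acal$, the regret is
\[
\reg(T)\triangleq\sum_{t=1}^T\langle\theta,z_{t,a_t^\star}-z_{t,a_t}\rangle .
\]

\begin{assum}[Environment]
\label{as:env}
The triple $(x_t,f_t,\xi_t)$ is fixed before $a_t$ is drawn. Both $x_t$ and $f_t$
may depend arbitrarily on earlier rounds, and the noise obeys
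$\EE[\xi_t\mid x_t,f_t]=0$ and $|\xi_t|\le1$.
\end{assum}

\begin{assum}[Boundedness]
\label{as:bd}
For every $t$ and $a$, each of $\|\theta\|_2$, $\|z_{t,a}\|_2$ and $|f_t(x_t)|$
is at most $1$.
\end{assum}

Let $\Fcal_t$ be the $\sigma$-algebra generated by everything that precedes the
draw of $a_t$, including $x_t$, $f_t$, $\xi_t$ and $\pi_t$. Given $\Fcal_t$, the
action $a_t$ has law $\pi_t$. We write $\|x\|_A\triangleq\sqrt{x^\top Ax}$, and
logarithms are natural.

\paragraph{Related work.}
The closest work is the original analysis of \citet{kws}, whose outline we keep:
a confidence bound, a bound on the regret of one round, and a potential argument.
The later analyses that we know of concern other algorithms. \citet{kimpaik}
obtain $\tilde{O}(d^{3/2}\sqrt{T})$ regret for Thompson sampling with an
estimator built from both covariances. \citet{kirschner} reduce confounded
feedback to dueling bandits. \citet{gbose} keep the estimator of \alg{} but
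randomize between only two actions. \citet{kko} obtain sharper rates through
experimental design when the features do not change over time.

The ingredients of our confidence bound are known. A recursion for the squared
error of least squares goes back at least to \citet{laiwei}. \citet{dani} use one
for linear bandits, and freeze their martingale when the confidence bound first
fails, as we do. Our form of the recursion is that of the online Newton
step~\citep{hazan}, and using a negative quadratic term to absorb a martingale is
familiar from confidence sets based on online
learning~\citep{abbasi12,zhang,jun}. In these confidence bounds the features are
predictable and the noise is centered, whereas here the roles are exchanged. The
inequality $\log(1+x)\ge x-x^2$ is the one behind the second-order bounds of
\citet{cms}; see \citet{fan} for martingale inequalities of the same kind.

The potential bound in Lemma~\ref{lem:potential} is
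standard~\citep{dani,abbasi11}. The geometry in Lemmas~\ref{lem:selection}
and~\ref{lem:feasible} is classical too: maximizing variance is dual to finding
the smallest enclosing ball, and a maximizer is supported on the boundary of that
ball~\citep{elzinga,lim}. Our contribution is to recognize this structure in
\alg{}, and to show that the scalar recursion suffices for its estimator. We
prove each of these facts in the form that we use.

\section{Algorithm and Results}
\label{sec:algorithm}

\subsection{The Algorithm}

Algorithm~\ref{alg:bose} is \alg{} as specified by \citet{kws}, including its
constants. Throughout, we abbreviate
\[
D\triangleq d\log(1+2T/d),\qquad L\triangleq\log(4T/\delta).
\]

\begin{algorithm}[ht]
\caption{\alg{}~\citep{kws}, with inputs $T$ and $\delta\in(0,1)$}
\label{alg:bose}
\DontPrintSemicolon
Let $\lambda=4d\log(9T)+8L$, $\gamma=\sqrt{\lambda}+\sqrt{27D+54L}$,
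$\Gamma_1=\lambda I$ and $\hat\theta_1=0$.\;
\For{$t=1,\ldots,T$}{
Receive $x_t$ and form the set $\Acal_t$ of surviving actions by~\eqref{eq:filter}.\;
Take any distribution $\pi_t$ on $\Acal_t$ that satisfies~\eqref{eq:design}.\;
Draw $a_t\sim\pi_t$, receive $r_t$, and compute $\Gamma_{t+1},\hat\theta_{t+1}$ by~\eqref{eq:update}.\;
}
\end{algorithm}

\paragraph{Parameter estimation.}
Let $\mu_t\triangleq\EE_{b\sim\pi_t}z_{t,b}$, and let
$Z_t\triangleq z_{t,a_t}-\mu_t$ be the centered feature of the action played. The
estimator is ridge regression on these vectors:
\begin{equation}
\label{eq:update}
\Gamma_{t+1}=\Gamma_t+Z_tZ_t^\top,\qquad
\hat\theta_{t+1}=\Gamma_{t+1}^{-1}\sum_{s=1}^t r_sZ_s .
\end{equation}

\paragraph{Action selection.}
An action survives unless another one beats it by more than the confidence width:
\begin{equation}
\label{eq:filter}
\Acal_t\triangleq\bigl\{a\in\Acal:\
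\langle\hat\theta_t,z_{t,b}-z_{t,a}\rangle\le
\gamma\|z_{t,b}-z_{t,a}\|_{\Gamma_t^{-1}}\ \text{ for all } b\in\Acal\bigr\}.
\end{equation}
The distribution over the survivors must satisfy
\begin{equation}
\label{eq:design}
\|z_{t,a}-\mu_t\|_{\Gamma_t^{-1}}^2\le
\EE_{b\sim\pi_t}\|z_{t,b}-\mu_t\|_{\Gamma_t^{-1}}^2
\qquad\text{for all } a\in\Acal_t .
\end{equation}
In~\citep{kws} the right-hand side is written as
$\tr(\Gamma_t^{-1}\Cov_{b\sim\pi_t}(z_{t,b}))$, which is the same number.

\subsection{The Main Result}

We prove the main theorem of \citet{kws} in the following explicit form.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:env} and~\ref{as:bd}, for every $\delta\in(0,1)$,
Algorithm~\ref{alg:bose} is well defined and satisfies
$\reg(T)\le5\gamma\sqrt{TD}$ with probability at least $1-\delta$. For $T\ge2$
this bound is
\[
O\Bigl(d\sqrt{T}\log T+\sqrt{dT\log(T)\log(1/\delta)}\Bigr),
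\]
and in particular it is $O(d\sqrt{T}\log(T/\delta))$.
\end{theorem}

\paragraph{Comparison with the original proof.}
The table lists the tools used for a general action set
in~\citep[Appendix~D]{kws} and here. Both proofs also use the potential bound.
\begin{center}
\begin{tabular}{@{}p{0.17\textwidth}p{0.44\textwidth}p{0.30\textwidth}@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Estimator & A supermartingale of \citet{delapena}; a Gaussian mixture; Freedman's
inequality; a covering of the sphere; a union bound over rounds
& Expanding a square; Markov's inequality\\[2pt]
Action selection & Azuma's inequality; Freedman's inequality again
& No concentration\\[2pt]
Feasibility & Sion's minimax theorem & Perturbing a maximizer\\
\bottomrule
\end{tabular}
\end{center}
The detailed bound in~\citep{kws} has a further term
$\sqrt{T\log(T/\delta)\log(1/\delta)}$. It comes from the concentration step in
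the second row, and so it disappears here.

\paragraph{Comparison with two-point sampling.}
\citet{gbose} avoid asymmetry by changing the algorithm, so that it plays one of
the two most distant survivors uniformly at random. They bound the regret of a
round directly by the distance between the played and the optimal action, and
Lemma~\ref{lem:selection} uses the same step. Their confidence bound is the
symmetric one from~\citep{kws}, which needs the Gaussian mixture. It does not
apply to \alg{}: if the survivors form an equilateral triangle in the
$\Gamma_t^{-1}$ norm, then~\eqref{eq:design} forces $\pi_t$ to be uniform, and
$Z_t$ is not symmetric. Lemma~\ref{lem:estimator} below holds for every sampling
rule.

\paragraph{Comparison with general self-normalized inequalities.}
One could instead try to shorten the original proof by quoting a more recent
inequality for vector martingales. The empirical Bernstein bounds of
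\citet{whitehouse} and \citet{chugg} are candidates, but this moves the work into
their covering and variational arguments. The Bennett inequality of \citet{janz}
is normalized by the conditional covariance, so the comparison with $\Gamma_t$
would still be needed.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

After recalling the potential bound, we analyze the estimator and then the action
selection rule. We check at the end that~\eqref{eq:design} has a solution.

We use three properties of the parameters:
\begin{equation}
\label{eq:params}
\lambda\ge16,\qquad \gamma\le\tfrac{15}{4}\sqrt{\lambda},\qquad
\gamma^2\ge\lambda+27D+90L .
\end{equation}
The first holds because $4\log9+8\log4>16$. For the second, $D\le d\log(9T)$
gives $27D+54L\le\frac{27}{4}\lambda\le(\frac{11}{4})^2\lambda$. For the third,
the cross term in $\gamma^2$ is at least $2\sqrt{8L\cdot54L}\ge36L$.

Define $\zeta_t\triangleq\langle\theta,\mu_t\rangle+f_t(x_t)+\xi_t$ and
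$w_t\triangleq\|Z_t\|_{\Gamma_t^{-1}}^2$. Then $\zeta_t$ is $\Fcal_t$-measurable,
$\|Z_t\|_2\le2$, and
\begin{equation}
\label{eq:basic}
r_t=\langle\theta,Z_t\rangle+\zeta_t,\qquad |\zeta_t|\le3,\qquad
\EE[Z_t\mid\Fcal_t]=0,\qquad w_t\le4/\lambda\le1/4 .
\end{equation}

\begin{lemma}
\label{lem:potential}
On every run, $\sum_{t=1}^Tw_t\le\frac32D$.
\end{lemma}
\begin{proof}
A rank-one update gives $\det\Gamma_{t+1}=(1+w_t)\det\Gamma_t$, and the AM-GM
inequality gives $\det\Gamma_{T+1}\le(\tr\Gamma_{T+1}/d)^d\le(\lambda+4T/d)^d$.
Therefore $\sum_t\log(1+w_t)\le d\log(1+4T/(d\lambda))\le D$. Finally,
$w\le\frac32\log(1+w)$ on $[0,1]$ by concavity.
\end{proof}

The next lemma is the only probabilistic step. It makes no use of how $\pi_t$ is
chosen.

\begin{lemma}
\label{lem:estimator}
With probability at least $1-\delta/(4T)$, we have
$\|\hat\theta_t-\theta\|_{\Gamma_t}\le\gamma$ for all $t\in[T]$.
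\end{lemma}
\begin{proof}
Let $V_t\triangleq\|\hat\theta_t-\theta\|_{\Gamma_t}^2$ and
$u_t\triangleq\langle\hat\theta_t-\theta,Z_t\rangle$, and note that
$V_1\le\lambda$. By~\eqref{eq:update},
$\Gamma_{t+1}(\hat\theta_{t+1}-\hat\theta_t)=(r_t-\langle\hat\theta_t,Z_t\rangle)Z_t$,
that is,
\[
\hat\theta_{t+1}-\theta=(\hat\theta_t-\theta)+(\zeta_t-u_t)\Gamma_{t+1}^{-1}Z_t .
\]
Take the squared $\Gamma_{t+1}$-norm of both sides. Since
$(\zeta_t-u_t)^2\le18+2u_t^2$ and
$\|Z_t\|_{\Gamma_{t+1}^{-1}}^2\le w_t\le1/4$,
\begin{equation}
\label{eq:step}
\begin{aligned}
V_{t+1}&=V_t+u_t^2+2(\zeta_t-u_t)u_t+(\zeta_t-u_t)^2\|Z_t\|_{\Gamma_{t+1}^{-1}}^2\\
&\le V_t+18w_t+2\zeta_tu_t-\tfrac12u_t^2 .
\end{aligned}
\end{equation}

Let $\tau$ be the first $t\in[T]$ with $V_t>\gamma^2$, or $\infty$ if there is
none, and put
\[
X_t\triangleq\frac{\zeta_tu_t}{45}\,\mathbf{1}\{t<\tau\},\qquad
M\triangleq\prod_{t=1}^T(1+X_t).
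\]
For $t<\tau$, Cauchy-Schwarz gives
$|u_t|\le\sqrt{V_tw_t}\le2\gamma/\sqrt\lambda\le15/2$, so $|X_t|\le1/2$ for all
$t$. Each $X_t$ is $\Fcal_{t+1}$-measurable, and $\EE[X_t\mid\Fcal_t]=0$ because
$Z_t$ is centered while $\zeta_t$, $\hat\theta_t$ and $\mathbf{1}\{t<\tau\}$ are
$\Fcal_t$-measurable. Hence $M>0$ and $\EE M=1$.

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$, since the difference vanishes at
$0$ and has derivative $x(1+2x)/(1+x)$. So for $t<\tau$,
\[
90\log(1+X_t)\ \ge\ 2\zeta_tu_t-\tfrac{2}{45}\zeta_t^2u_t^2\ \ge\
2\zeta_tu_t-\tfrac12u_t^2 .
\]
If $\tau\le T$, then summing~\eqref{eq:step} over $t<\tau$ and applying
Lemma~\ref{lem:potential} yields
\[
\gamma^2<V_\tau\le\lambda+27D+90\log M .
\]
By~\eqref{eq:params} this forces $M>e^L$, which by Markov's inequality has
probability at most $e^{-L}=\delta/(4T)$.
\end{proof}

We now bound the realized regret of a round in terms of the realized quantity
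$w_t$.

\begin{lemma}
\label{lem:selection}
Almost surely, in every round with $\|\hat\theta_t-\theta\|_{\Gamma_t}\le\gamma$
we have $\langle\theta,z_{t,a_t^\star}-z_{t,a_t}\rangle\le4\gamma\sqrt{w_t}$.
\end{lemma}
\begin{proof}
Write $z_a$ for $z_{t,a}$, $z_\star$ for $z_{t,a_t^\star}$, and $\|\cdot\|$ for
$\|\cdot\|_{\Gamma_t^{-1}}$. By~\eqref{eq:design}, none of the numbers
$\|z_a-\mu_t\|^2$, $a\in\Acal_t$, exceeds their $\pi_t$-average. So each one with
positive weight equals that average. Since $\pi_t(a_t)>0$, the average is $w_t$,
and
\begin{equation}
\label{eq:farthest}
\|z_a-\mu_t\|\le\sqrt{w_t}\qquad\text{for all }a\in\Acal_t .
\end{equation}
By Cauchy-Schwarz, $|\langle\hat\theta_t-\theta,v\rangle|\le\gamma\|v\|$ for
every $v$. As $\langle\theta,z_b-z_\star\rangle\le0$, this gives
$\langle\hat\theta_t,z_b-z_\star\rangle\le\gamma\|z_b-z_\star\|$ for every $b$,
so $a_t^\star\in\Acal_t$. Using~\eqref{eq:filter} for $a_t$, and
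then~\eqref{eq:farthest} for both $a_t^\star$ and $a_t$,
\[
\langle\theta,z_\star-z_{a_t}\rangle
\le\langle\hat\theta_t,z_\star-z_{a_t}\rangle+\gamma\|z_\star-z_{a_t}\|
\le2\gamma\|z_\star-z_{a_t}\|\le4\gamma\sqrt{w_t}.\qedhere
\]
\end{proof}

On the event of Lemma~\ref{lem:estimator}, the other two lemmas and
Cauchy-Schwarz give
\[
\reg(T)\le4\gamma\sum_{t=1}^T\sqrt{w_t}\le4\gamma\sqrt{\tfrac32TD}\le5\gamma\sqrt{TD}.
\]
For $T\ge2$ we have $D=O(d\log T)$ and
$\gamma^2=O(\lambda)=O(d\log T+\log(1/\delta))$, which gives the stated rates.

\paragraph{Feasibility.}
It remains to see that the algorithm can always be run.

\begin{lemma}
\label{lem:feasible}
In every round, some distribution on $\Acal_t$ satisfies~\eqref{eq:design}.
\end{lemma}
\begin{proof}
Keep the notation of the previous proof. The set $\Acal_t$ is nonempty, as it
contains every maximizer of $\langle\hat\theta_t,z_a\rangle$. By compactness,
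some distribution $\pi$ on $\Acal_t$ maximizes the variance
$F(\pi)\triangleq\EE_{b\sim\pi}\|z_b\|^2-\|\EE_{b\sim\pi}z_b\|^2$. Translating
the vectors changes neither $F$ nor~\eqref{eq:design}, so assume
$\EE_{b\sim\pi}z_b=0$. For $a\in\Acal_t$ and $\epsilon\in(0,1)$, the mixture that
gives weight $1-\epsilon$ to $\pi$ and weight $\epsilon$ to $a$ has variance
\[
(1-\epsilon)F(\pi)+\epsilon\|z_a\|^2-\epsilon^2\|z_a\|^2\le F(\pi).
\]
Thus $(1-\epsilon)\|z_a\|^2\le F(\pi)$, and letting $\epsilon\to0$
gives~\eqref{eq:design}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}

We have proved the regret bound for \alg{} by one argument that covers every
finite action set and never compares empirical with conditional covariances. The
proof also gives a direct way to find $\pi_t$, namely to maximize the concave
quadratic $F$ over the simplex. Inequality~\eqref{eq:farthest} relies
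on~\eqref{eq:design} holding exactly, as the algorithm prescribes.
Appendix~\ref{app:approx}, which is not needed for Theorem~\ref{thm:main}, shows
that approximate solutions cost one more application of Markov's inequality.

\appendix

\section{Approximate Action Selection}
\label{app:approx}

\begin{proposition}
Let $\kappa\ge1$, and run Algorithm~\ref{alg:bose} with the right-hand side
of~\eqref{eq:design} multiplied by $\kappa$. Under Assumptions~\ref{as:env}
and~\ref{as:bd}, with probability at least $1-\delta$,
\[
\reg(T)\le4\gamma\sqrt{\kappa T(3D+2L)} .
\]
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:potential} and~\ref{lem:estimator} are unaffected. Let
$\bar w_t\triangleq\EE[w_t\mid\Fcal_t]$. The relaxed constraint
is~\eqref{eq:farthest} with $\kappa\bar w_t$ in place of $w_t$. So on the event
of Lemma~\ref{lem:estimator}, the rest of the proof of
Lemma~\ref{lem:selection} bounds the regret of round $t$ by
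$4\gamma\sqrt{\kappa\bar w_t}$. Since $e^{-w}\le1-w/2$ on $[0,1]$, we have
$\EE[e^{-w_t}\mid\Fcal_t]\le e^{-\bar w_t/2}$, and hence
$\EE\exp\bigl(\sum_t(\bar w_t/2-w_t)\bigr)\le1$. By Markov's inequality,
$\sum_t\bar w_t\le2\sum_tw_t+2L\le3D+2L$ except with probability at most
$\delta/(4T)$. A union bound over the two events and Cauchy-Schwarz finish the
proof.
\end{proof}

\end{document}
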